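# Where to Put the Unlabelled Points: Distribution-Free Rates for Hybrid Nearest Neighbour Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid classifier of Lee and Soleymani (2025) corrects the bias of a nearest neighbour vote by combining it with the pseudo-labels of unlabelled points drawn from the feature distribution. We ask where such points ought to be placed when nothing is assumed about that distribution beyond bounded support. We consider all rules that combine boundedly many $k$-nearest neighbour pseudo-labels with bounded coefficients, and determine their best worst-case mean squared error for a sufficiently smooth class probability in dimension $d\ge2$. It has order $n^{-2/(d+1)}$ if the unlabelled points lie in the support of the features, and $n^{-4/(d+3)}$ if they may lie anywhere. The faster rate is attained with a fixed lattice of $o(n)$ points. With non-negative coefficients the order is $n^{-4/(d+4)}$, and one well-chosen pseudo-label attains it. All three rates improve on the classical distribution-free rate $n^{-2/(d+2)}$ for nearest neighbour votes. For the first two classes we also find the exact order of the regret under a margin condition. When $d\ge3$, genuine unlabelled data do not enable these rules to improve on the worst-case regret of the ordinary $k$-nearest neighbour classifier, whereas the lattice does.

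**Keywords:** classification, nearest neighbour, semi-supervised learning, pseudo-label, distribution-free rate.

## 1. Introduction

The $k$-nearest neighbour classifier estimates the class probability $q(x)$ by a vote among the $k$ labelled points closest to $x$. It needs very little from the distribution $\mu$ of the features. If $q$ is Lipschitz and $d\ge3$, the vote has mean squared error $O(n^{-2/(d+2)})$ for every boundedly supported $\mu$ (Györfi et al., 2002, Theorem 6.2). Under a margin condition with exponent $\alpha$, the corresponding regret is $O(n^{-(1+\alpha)/(2+\alpha+d)})$; see Kpotufe and Martinet (2021).

To our knowledge, every faster rate that has been derived for nearest neighbour votes from extra smoothness of $q$ also places conditions on $\mu$. Ayano (2012) reaches smoothness $3/2$ under conditions on the design. Samworth (2012) obtains the regret $n^{-4/(d+4)}$ with non-negative weights, and faster rates with signed weights, for smooth densities. Okuno and Shimodaira (2020) reach higher orders by extrapolating in $k$, with a density as smooth as $q$. These arguments need the neighbours of $x$ to surround it in a predictable way.

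Unlabelled data have been used to choose $k$ locally (Cannings et al., 2020) and to supply prototypes (Györfi and Weiss, 2021). Lee and Soleymani (2025) give them a different role. They attach a nearest neighbour vote to each unlabelled point as a pseudo-label, and form a signed combination of the vote at $x$ and the pseudo-labels near $x$. With four times differentiable class densities, this gives a regret of $O(n^{-6/(d+6)})$. Their Remark 5 observes that the unlabelled points serve to correct bias, and not to estimate the feature density.

This prompts a question. If the unlabelled points are not there to describe $\mu$, why should they be drawn from $\mu$? Synthetic points have long been pseudo-labelled in model compression, but usually with the aim of imitating the feature distribution (Buciluă et al., 2006). We show that, for distribution-free bias correction, it is better to leave the support of $\mu$ altogether. The centre of a ball that separates two nearby groups of features may have to lie far from both.

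We find the exact worst-case rates with and without this freedom. In particular, the pseudo-labels of a fixed lattice achieve the minimax rate over all estimators for Hölder smoothness $2<\beta<2d/(d-1)$, with $\mu$ arbitrary. Beyond $\beta=2d/(d-1)$, no rule of the type considered does so. The upper bounds rest mainly on a geometric counting lemma, which limits the number of sample points at which the bias cannot be cancelled.

Section 2 defines the rules, and Section 3 explains the exponents with an example. Section 4 states the results and Section 5 discusses what is left open. The Appendix contains the proofs.

## 2. Hybrid rules with freely placed unlabelled points

Let $(X,Y),(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb R^d\times\{1,2\}$, with $X\sim\mu$ and $q(x)=\mathbb P(Y=1\mid X=x)$. For $z\in\mathbb R^d$, let $N_k(z)$ index $k$ features nearest to $z$. The pseudo-label of $z$, and the neighbour average of a function $\phi$, are
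$$\hat p_k(z)=\frac1k\sum_{i\in N_k(z)}\mathbf 1\{Y_i=1\},\qquad \mathcal A_z\phi=\frac1k\sum_{i\in N_k(z)}\phi(X_i).$$

A *hybrid rule* computes
$$\hat\Pi(x)=\sum_{j=1}^M a_j\,\hat p_k(z_j),\qquad \sum_j a_j=1,\qquad \sum_j|a_j|\le\Lambda, \tag{1}$$
and assigns $x$ to class 1 if and only if $\hat\Pi(x)>1/2$. Here $M$ and $\Lambda$ do not depend on $n$. The choices of $k$, $z_j$ and $a_j$, and the breaking of ties, may depend on $x$, on the features and on any unlabelled data, but not on the labels. We distinguish three classes:

- $\mathscr H_1$, the rules (1) whose points $z_j$ lie in the support of $\mu$;
- $\mathscr H_2$, all rules (1);
- $\mathscr H_+$, the rules (1) with all $a_j\ge0$.

The uniformly weighted classifier of Lee and Soleymani (2025) has the form (1), with points in the support, $k=k_1$ and $\Lambda=2\varsigma-1$. Its number of terms $k_2+1$ grows with $n$, a case which Theorem 3(iii) covers. We next define two particular rules.

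**The moment-matched hybrid.** Fix a smoothness $\beta>1$, put $\ell=\lceil\beta\rceil-1$, and let $\mathcal Z$ be a finite set of unlabelled points. With $z$ ranging over $\mathcal Z\cup\{x\}$ and $\gamma$ over multi-indices, define
$$\Phi_k(x)=\min_{a}\Big\{\max_{|\gamma|\le\ell}\Big|\sum_z a_z\mathcal A_z(\cdot-x)^\gamma-\mathbf 1\{\gamma=0\}\Big|+\sum_z|a_z|\big(k^{-1/2}+\mathcal A_z\|\cdot-x\|^\beta\big)\Big\}. \tag{2}$$
This is a linear programme involving $\binom{d+\ell}{\ell}$ moments, so it has a minimiser with at most that many nonzero entries. Taking $a=0$ shows that $\Phi_k\le1$.

Given a constant $K\ge1$, let $\hat k$ be the largest $k\in\{1,2,4,\ldots\}$ with $k\le n$ and $\Phi_k(x)\le Kk^{-1/2}$. Let $\hat a$ be such a sparse minimiser for $k=\hat k$, and set
$$\hat\Pi_{\mathcal Z}(x)=\Big(1-\sum_z\hat a_z\Big)\hat p_{\hat k}(x)+\sum_z\hat a_z\,\hat p_{\hat k}(z).$$
This has the form (1) with $M=\binom{d+\ell}{\ell}+1$ and $\Lambda=K+1$. Choosing weights by minimising a Taylor bound on the error goes back to Sacks and Ylvisaker (1978). The local choice of $k$ is in the spirit of Kpotufe (2011).

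**The displaced nearest neighbour rule.** Define
$$D_k(x)=\max_{\|z-x\|\le1}\big\{\mathcal A_z\|\cdot-z\|^2-\|x-z\|^2\big\}, \tag{3}$$
and let $z_k(x)$ be a maximiser. Roughly speaking, it is the point within whose neighbourhood $x$ lies deepest. Put $b=\min\{\beta,2\}$. Let $\hat k$ be the largest power of two $k\le n$ with $D_k(x)\le k^{-1/b}$, or $1$ if there is none. The rule returns a single pseudo-label,
$$\hat\Pi_+(x)=\hat p_{\hat k}\big(z_{\hat k}(x)\big).$$
Ties at $z=z_{\hat k}(x)$ are broken so as to minimise $\mathcal A_z\|\cdot-x\|^2+2\|\mathcal A_z(\cdot-x)\|$.

The idea of shifting a smoothing window to correct its centre of mass is due to Müller and Song (1993) and Mammen and Marron (1997), who analyse it for regular designs. The first term in (3) is the squared empirical distance to a measure of Chazal et al. (2011).

## 3. A toy example

Suppose that planar features are spread uniformly along the two lines $x_1=\pm\eta$, and that $q(x)=1/2+x_1$. A disc with centre $z$ cuts chords of half-lengths $\rho_+$ and $\rho_-$ from these lines, where $\rho_+^2-\rho_-^2=4\eta z_1$. Fixing the mass of the disc amounts to fixing $\rho=(\rho_++\rho_-)/2$. The average of $q$ over the disc is then
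$$\frac12+\eta\cdot\frac{\eta z_1}{\rho^2},\qquad |z_1|\le\rho^2/\eta .$$

The pseudo-label thus retains a fraction $\eta|z_1|/\rho^2$ of the signal that distinguishes the lines. For a centre on one of the lines, this fraction is appreciable only if $\rho$ is at most of order $\eta$. For a centre at unit distance, $\rho$ may be as large as $\sqrt\eta$.

With two parallel sheets in $\mathbb R^d$ we have $k\approx n\rho^{d-1}$, and the signal exceeds the noise when $k\eta^2\ge1$. The two placements therefore suggest squared errors $\eta^2$ of orders $n^{-2/(d+1)}$ and $n^{-4/(d+3)}$. The next section confirms these orders and shows that no feature distribution is worse.

## 4. Theory

### 4.1 Assumptions

Fix $d\ge2$, $\beta>1$ and $\alpha\ge0$, and let $\mathbb B$ be the closed unit ball. Fix also a constant $C_0$ that is sufficiently large in terms of $(d,\beta,\alpha)$. Let $\mathcal P_\alpha$ consist of the pairs $(\mu,q)$ satisfying the following conditions.

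(F) $\mu$ is a Borel probability measure on $\mathbb B$.

(S) $q:\mathbb R^d\to[0,1]$ has continuous partial derivatives up to order $\ell$, all bounded by $C_0$. Its Taylor polynomial $q_x$ of degree $\ell$ at $x$ satisfies $|q(y)-q_x(y)|\le C_0\|y-x\|^\beta$ for all $x,y$.

(N) $\mu\{0<|q-1/2|\le t\}\le C_0t^\alpha$ for all $t>0$.

Condition (N) is void when $\alpha=0$. The smoothness and gradient conditions of Lee and Soleymani (2025) correspond to $\beta=4$ and $\alpha=1$.

Write $MSE(\hat\Pi)=\mathbb E\{\hat\Pi(X)-q(X)\}^2$, and let $REGRET(\hat\Pi)$ be the misclassification probability less the Bayes risk. We use $\preceq$, $\succeq$ and $\asymp$ for relations that hold up to constant factors for large $n$. A rule *attains index* $\kappa$ if
$$\sup_{\mathcal P_0}MSE(\hat\Pi)\preceq n^{-2/(2+\kappa)},\qquad \sup_{\mathcal P_\alpha}REGRET(\hat\Pi)\preceq n^{-(1+\alpha)/(2+\alpha+\kappa)}. \tag{4}$$

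The classical nearest neighbour rates correspond to $\kappa=d$. The minimax rates over all procedures correspond to $\kappa=d/\beta$ (Györfi et al., 2002; Audibert and Tsybakov, 2007, Section 4). Define
$$\kappa_1=\max\Big\{\frac d\beta,\;d-1\Big\},\qquad \kappa_+=\max\Big\{\frac d\beta,\;\frac d2\Big\},\qquad \kappa_2=\max\Big\{\frac d\beta,\;\frac{d-1}2\Big\}.$$
Finally, call $\mathcal Z$ a *$\delta$-net* if every point of $2\mathbb B$ lies within distance $\delta$ of $\mathcal Z$.

### 4.2 Attainable rates

**Theorem 1** *There is a constant $K_0=K_0(d,\beta)\ge1$ such that the following hold for every fixed $K\ge K_0$.*

*(i) If $\mathcal Z\supseteq\{X_1,\ldots,X_n\}$, then $\hat\Pi_{\mathcal Z}$ attains index $\kappa_1$.*

*(ii) If $\beta>2$ and $\mathcal Z$ is a fixed $n^{-1/(d+3)}$-net, then $\hat\Pi_{\mathcal Z}$ attains index $\kappa_2$.*

*In the critical cases, $\beta=d/(d-1)$ in (i) and $\beta=2d/(d-1)$ in (ii), $n$ is to be replaced by $n/\log n$ in (4).*

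**Remark 1 (Size of the unlabelled set)** Part (i) needs no additional data. Part (ii) holds for a cubic lattice with $m\asymp n^{d/(d+3)}$ points. It also holds for $m=Cn^{d/(d+3)}\log n$ independent uniform points on $2\mathbb B$, with $C$ large, since these form the required net with probability at least $1-1/n$ and $|\hat\Pi_{\mathcal Z}|\le\Lambda$.

Much of the gain in part (ii) is available without negative coefficients.

**Theorem 2** *The displaced nearest neighbour rule $\hat\Pi_+$ attains index $\kappa_+$.*

For $1<\beta\le2$, an unweighted vote among the nearest neighbours of a single point is therefore minimax over all procedures, with $\mu$ arbitrary and no logarithmic loss.

### 4.3 Lower bounds and exact rates

The next theorem holds even for rules that are told $\mu$.

**Theorem 3** *Let $s\in\{1,2\}$, and fix $M$ and $\Lambda$.*

*(i) Every rule in $\mathscr H_s$ satisfies*
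$$\sup_{\mathcal P_0}MSE(\hat\Pi)\succeq n^{-2/(2+\kappa_s)},\qquad \sup_{\mathcal P_\alpha}REGRET(\hat\Pi)\succeq n^{-(1+\alpha)/(2+\alpha+\kappa_s)}.$$

*(ii) Every rule in $\mathscr H_+$ satisfies $\sup_{\mathcal P_0}MSE(\hat\Pi)\succeq n^{-2/(2+\kappa_+)}$.*

*(iii) Drop the bound on $M$ from the definition of $\mathscr H_s$. Every such rule that always uses $k\ge\underline k$, where $(\log n)^2\le\underline k\le n$, satisfies*
$$\sup_{\mathcal P_\alpha}REGRET(\hat\Pi)\succeq(\underline k/n)^{(1+\alpha)/\{\alpha+(d-1)/s\}}.$$

*The implied constants are uniform over the rules in each class.*

Part (ii) is the familiar saturation of non-negative linear smoothers. Combining Theorems 1–3 answers our question.

**Corollary 4** *Let $\beta>2d/(d-1)$, $M\ge\binom{d+\ell}{\ell}+1$ and $\Lambda\ge K_0+1$. The smallest worst-case risk within each class has the exact order below.*

*(i) Over $\mathscr H_1$, the $MSE$ has order $n^{-2/(d+1)}$ and the regret has order $n^{-(1+\alpha)/(d+1+\alpha)}$.*

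*(ii) Over $\mathscr H_+$, the $MSE$ has order $n^{-4/(d+4)}$.*

*(iii) Over $\mathscr H_2$, the $MSE$ has order $n^{-4/(d+3)}$ and the regret has order $n^{-2(1+\alpha)/(d+3+2\alpha)}$.*

The corollary applies to $\beta=4$ whenever $d\ge3$. Allowing the unlabelled points to leave the support halves the index, from $d-1$ to $(d-1)/2$. For mean squared error, negative coefficients are then worth exactly one dimension.

**Remark 2 (The original hybrid)** Condition (9) of Lee and Soleymani (2025) keeps $\varsigma$ bounded and requires $k_1\succeq n^{4/(d+4)}$. By Theorem 3(iii), their uniformly weighted classifier then has worst-case regret $\succeq n^{-2/(d+4)}$ over $\mathcal P_1$, however large its unlabelled sample. The lattice rule has regret $\preceq n^{-4/(d+5)}$ over the same class. This is consistent with their results, which concern a fixed smooth density.

**Remark 3** A lower bound must restrict either $M$ or $k$. With $k=1$ and $z_j=X_j$, the pseudo-labels are the labels themselves. Unboundedly many terms would then reproduce any linear smoother whose weights sum to one and have absolute sum at most $\Lambda$.

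### 4.4 Comparison with the ordinary classifier and with regular designs

The best regret over $\mathscr H_1$ is already attained without any hybrid.

**Theorem 5** *Let $d\ge3$, $\beta\ge2$ and $k\asymp n^{2/(d+1+\alpha)}$. The ordinary $k$-nearest neighbour classifier satisfies*
$$\sup_{\mathcal P_\alpha}REGRET(\hat p_k)\asymp n^{-(1+\alpha)/(d+1+\alpha)}.$$

This sharpens the known distribution-free regret bound for that classifier by one dimension. Together with Corollary 4, it shows that unlabelled data drawn from $\mu$ give rules of the form (1) no advantage in the worst-case order of the regret.

Our last result shows that the moment-matched hybrid, without retuning, also exploits a well-spread design. Let $REGRET_{\mathcal R}$ denote the regret restricted to $X\in\mathcal R$.

**Theorem 6** *Let $\hat\Pi_{\mathcal Z}$ be as in either part of Theorem 1, and let $(\mu,q)\in\mathcal P_\alpha$. Suppose that $\mu$ has a density bounded away from zero on a neighbourhood of a compact set $\mathcal R$. Then*
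$$REGRET_{\mathcal R}(\hat\Pi_{\mathcal Z})\preceq n^{-\beta(1+\alpha)/(2\beta+d)}.$$

This is the rate of local polynomial classifiers (Audibert and Tsybakov, 2007, Theorem 3.3). For $\beta=4$ and $\alpha=1$ it is $n^{-8/(d+8)}$, and the density need not be continuous.

## 5. Concluding remarks

For the rules studied here, an unlabelled point is useful as the centre of a ball. When the feature distribution is arbitrary, a lattice supplies better centres than the distribution itself.

Some questions remain. The regret over $\mathscr H_+$ is only shown to have index between $\kappa_2$ and $\kappa_+$. We do not know whether the logarithm at the critical smoothness is needed. The constant $K_0$ comes partly from a compactness argument, and we have not studied finite-sample performance. Finally, the lower bounds beyond index $d/\beta$ concern rules of the form (1), and do not restrict procedures that use individual labels.

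## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $B(z,r)$ is an open ball. A polynomial is *normalised* if it has degree at most $\ell$ and the absolute values of its coefficients sum to at most $1$. For such a polynomial $P$, put
$$G(x,P,\sigma)=\{y:\ |P(y-x)|>\sigma+\|y-x\|^\beta\}.$$

### A.1 A counting lemma

**Lemma A1** *Let $s\in\{1,2\}$ and $\beta>s$. There are constants $K_0,C$, depending only on $(d,\beta)$, with the following property.*

*Let $0<\sigma\le1$ and $k\ge1$, and let $(x_i)_{i\in I}$ be a finite family in $\mathbb B$, with repetitions allowed. Let $\mathcal Z=\{x_i:i\in I\}$ if $s=1$, and let $\mathcal Z$ be a $\sqrt\sigma$-net if $s=2$. Suppose that each $i\in I$ has a normalised polynomial $P_i$ such that*

*(a) $P_i(0)\ge K_0\sigma$;*

*(b) every open ball centred in $\mathcal Z$ and contained in $G_i=G(x_i,P_i,\sigma)$ contains at most $k$ members of the family.*

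*Then $|I|\le Ck\sigma^{-\kappa_s}$, with an extra factor $\log(2/\sigma)$ if $\beta(d-1)=sd$.*

*Proof.* Write $P_i=\sum_{j=0}^\ell P_{ij}$ in homogeneous parts. Let $\|P_{ij}\|\le1$ be the supremum of $|P_{ij}|$ on the unit sphere, and define
$$L_i=\max_{0\le j\le\ell}\|P_{ij}\|^{1/(\beta-j)}\in[\sigma^{1/\beta},1].$$
For $L\in\{1,1/2,1/4,\ldots\}$ with $L\ge\sigma^{1/\beta}$, put
$$I_L=\{i:L/2<L_i\le L\},\qquad r_L=L(\sigma/L^\beta)^{1/s}\le L.$$
If $s=2$, then $r_L\ge\sqrt\sigma$. We shall prove that
$$|I_L|\le Ck\,r_L^{1-d}L^{-1}=Ck\,\sigma^{-(d-1)/s}L^{\beta(d-1)/s-d}. \tag{A1}$$
Summing over $L$ then gives the lemma. Let $\varrho_i\in[0,\infty]$ be the smallest radius at which the closed ball about $x_i$ contains more than $k$ members.

*Step 1: $G_i$ contains a double cone, apart from boundedly many scales.* Finitely many nonzero homogeneous polynomials are simultaneously nonzero at some unit vector. By compactness there is $c_1\in(0,1/2]$ such that any homogeneous polynomials of degrees $1,\ldots,\ell$ and norm $1$ all have modulus at least $2c_1$ at some unit vector.

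These polynomials are uniformly Lipschitz on the sphere. Hence there are $\theta>0$ and a finite set $V$ of unit vectors, depending only on $(d,\ell)$, such that each $i$ has a direction $v_i\in V$ with
$$|P_{ij}(h)|\ge c_1\|P_{ij}\|\,\|h\|^j\qquad(0\le j\le\ell,\ h\in\Gamma(v_i)).$$
Here $\Gamma(v)$ is the set of nonzero vectors making an angle at most $\theta$ with $v$ or $-v$.

Put $b_j(\rho)=\|P_{ij}\|\rho^j$. Call $\rho>0$ a *crossing radius* of $i$ if two nonzero functions $b_j$ agree there. There are at most $\binom{\ell+1}2$ crossing radii. Let $C_1=2\ell/c_1$. If $\rho$ is not within a factor $C_1$ of a crossing radius, then the largest $b_j(\rho)$ is at least $C_1$ times each of the others. For $h\in\Gamma(v_i)$ with such a norm $\|h\|=\rho\le L_i$, it follows that
$$|P_i(h)|\ge\frac{c_1}2\max_jb_j(\rho)\ge\frac{c_1}2\max\big\{K_0\sigma,\ \rho^\beta(L_i/\rho)^{\beta-\ell}\big\}.$$
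Take $K_0>4/c_1$. Since $\beta>\ell$, there is $c_2\in(0,1)$ such that
$$x_i+h\in G_i\quad\text{if } h\in\Gamma(v_i),\ \|h\|\le c_2L_i,\text{ and }\|h\|\text{ is not within a factor }C_1\text{ of a crossing radius.} \tag{A2}$$

*Step 2: for $r_L\le r\le L$, the points $x_i$ with $i\in I_L$ and $\varrho_i\le r$ can be covered by $Cr^{1-d}L^{-1}$ sets of diameter at most $r/2$.* If $\varrho_j\le r$, choose $z\in\mathcal Z$ within distance $r$ of $x_j$. Then $B(z,3r)$ contains more than $k$ members and lies in $B(x_j,4r)$. By (b),
$$B(x_j,4r)\not\subset G_i\quad\text{for every }i. \tag{A3}$$

Fix $v\in V$ and consider only the points with $v_i=v$. Cover $\mathbb B$ by $Cr^{1-d}L^{-1}$ boxes of length $c_2L/8$ in the direction $v$, with cross-sections of diameter at most $r$. In one box, let $T$ be a maximal subset of our points with mutual distances at least $C_2r$.

Take $C_2$ large in terms of $\theta$, and let $x_i,x_j\in T$ be distinct. Every point of $B(x_j,4r)$ then has the form $x_i+h$ with
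$$h\in\Gamma(v),\qquad \tfrac12\|x_j-x_i\|\le\|h\|\le2\|x_j-x_i\|\le c_2L_i.$$
By (A2) and (A3), $\|x_j-x_i\|$ is within a factor $2C_1$ of a crossing radius of $i$.

This bounds $|T|$, as follows. Start from $T_0=T$. Split $T_t$ into at most $C_d$ parts of diameter at most $\operatorname{diam}(T_t)/8$, and let $T_{t+1}$ be the part with most points. Stop at a singleton $T_J=\{x_i\}$. For each $t<J$, some point of $T_t$ has distance from $x_i$ between $\operatorname{diam}(T_t)/2$ and $\operatorname{diam}(T_t)$. These $J$ distances differ pairwise by a factor of at least $4$, and each is within a factor $2C_1$ of a crossing radius of $i$. Hence $J\le C$ and $|T|\le C_d^J\le C$.

By maximality, the balls of radius $C_2r$ about $T$ cover our points in the box. Subdividing these balls completes the step.

*Step 3: indices in $I_L$ with $\varrho_i>r_L$.* A set of diameter at most $r/2$ that contains a point with $\varrho_i>r/2$ contains at most $k$ members. By Step 2, at most $Ckr^{1-d}L^{-1}$ indices in $I_L$ have $r/2<\varrho_i\le r$. Since $d\ge2$, the sum over $r=2r_L,4r_L,\ldots$ not exceeding $L$ is at most $Ckr_L^{1-d}L^{-1}$.

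The remaining indices with $\varrho_i>r_L$ have $\varrho_i>L/2$. There are at most $CkL^{-d}\le Ckr_L^{1-d}L^{-1}$ of them.

*Step 4: indices in $I_L$ with $\varrho_i\le r_L$.* Suppose first that $s=1$. For $i\in I_L$ and $\|h\|\le2r_L$,
$$|P_i(h)-P_i(0)|+\|h\|^\beta\le CL^{\beta-1}\|h\|\le C\sigma.$$
For large $K_0$ this gives $B(x_i,2r_L)\subset G_i$. Then (b) gives $\varrho_i>r_L$, so no indices remain.

Suppose now that $s=2$. By Step 2, it suffices to show that a set $Q$ of diameter at most $r_L$ contains $x_i$ for at most $2(d+1)k$ indices $i\in I_L$. For these indices, consider the affine functions
$$\lambda_i(y)=P_i(0)+P_{i1}(y-x_i).$$
Among them, choose a basis of their span with maximal absolute determinant. This is a barycentric spanner in the terminology of Awerbuch and Kleinberg (2008). It has at most $d+1$ elements, and by Cramer's rule every $\lambda_i$ is a combination of them with coefficients in $[-1,1]$. As $\lambda_i(x_i)\ge K_0\sigma$, each $x_i$ belongs to one of at most $2(d+1)$ sets
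$$Q_\lambda=\{y\in Q:\lambda(y)\ge K_0\sigma/(d+1)\},\qquad \lambda=\pm\lambda_j,\quad\lambda_j\text{ in the basis}.$$
We show that each $Q_\lambda$ lies in an open ball that is centred in $\mathcal Z$ and contained in $G_j$. By (b), this finishes the proof of (A1).

Put $H=2\ell L^{\beta-2}$, so that $Hr_L^2=2\ell\sigma$, and let $g=\nabla\lambda$. We have $|\lambda(x_j)|\le L^\beta$ and $\|g\|\le L^{\beta-1}$. Choose $z\in\mathcal Z$ within distance $r_L$ of $x_j+g/(2H)\in2\mathbb B$. Set $g'=2H(z-x_j)$, so that $\|g'-g\|\le2Hr_L$. Define
$$F(h)=\lambda(x_j)+\langle g',h\rangle-H\|h\|^2,\qquad U=\{x_j+h:F(h)>(4\ell+1)\sigma\}.$$
The set $U$ is an open ball centred at $z$, or is empty.

If $x_j+h\in Q_\lambda$, then $\|h\|\le r_L$ and $F(h)\ge\lambda(x_j+h)-3Hr_L^2$. Thus $Q_\lambda\subset U$ once $K_0>(d+1)(10\ell+1)$.

Next let $x_j+h\in U$. The inequality $2r_L\|h\|\le\|h\|^2/2+2r_L^2$ gives
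$$\lambda(x_j+h)-H\|h\|^2/2>\sigma. \tag{A4}$$
This forces $\|h\|\le L$. Otherwise we would have $\lambda(x_j+h)\le2L^{\beta-2}\|h\|^2\le H\|h\|^2/2$, because $\ell\ge2$. For $\|h\|\le L$,
$$|P_j(h)-\lambda_j(x_j+h)|+\|h\|^\beta\le\ell L^{\beta-2}\|h\|^2=H\|h\|^2/2.$$
Together with (A4), this shows that $U\subset G_j$. ∎

### A.2 Proof of Theorem 1

We first convert a tail bound on $\hat k$ into risk bounds.

**Lemma A2** *Let $\kappa>0$ and $N\ge1$. Suppose that $\hat\Pi(X)=\sum_iW_i\mathbf 1\{Y_i=1\}$, where the weights $W_i$ and a power of two $\hat k$ do not depend on the labels. Suppose also that, uniformly over $\mathcal P_0$,*
$$\sum_iW_i^2\le C/\hat k,\qquad \Big|\sum_iW_iq(X_i)-q(X)\Big|\le C\hat k^{-1/2},$$
*and $\mathbb P(\hat k<k)\le Ck^{1+\kappa/2}/N$ for all powers of two $k\le N^{2/(2+\kappa)}$. Then (4) holds with $N$ in place of $n$.*

*Proof.* All sums below run over powers of two. Let $\bar k$ be the largest one not exceeding $N^{2/(2+\kappa)}$. Then
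$$MSE\le C\,\mathbb E\hat k^{-1}\le C\bar k^{-1}+C\sum_{k<\bar k}k^{-1}\mathbb P(\hat k<2k)\le C\bar k^{-1}+C\bar k^{\kappa/2}/N\le CN^{-2/(2+\kappa)}.$$

For the regret, let $\bar k$ instead be the largest power of two not exceeding $N^{2/(2+\alpha+\kappa)}$, and put $u=q-1/2$. On $\{\hat k=k\}$, the regret conditional on everything except the labels is at most $Ck^{-1/2}$. The event $\{\hat k<\bar k\}$ therefore contributes at most $C\bar k^{(1+\kappa)/2}/N$.

On $\{\hat k\ge\bar k\}$, Hoeffding's inequality bounds the conditional probability of disagreeing with the Bayes rule by $Ce^{-c\bar ku(X)^2}$. By (N), this event contributes at most
$$C\,\mathbb E\big[|u(X)|e^{-c\bar ku(X)^2}\big]\le C\bar k^{-(1+\alpha)/2}. \tag{A5}$$
Both contributions have the required order. ∎

The weights of $\hat\Pi_{\mathcal Z}$ have Euclidean norm at most $(K+1)\hat k^{-1/2}$. Taylor expansion, together with $|1-\sum_z\hat a_z|\le\Phi_{\hat k}(X)$, bounds the conditional bias by $C\Phi_{\hat k}(X)\le C\hat k^{-1/2}$. It remains to bound
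$$\mathbb P(\hat k<k)\le\mathbb P\{\Phi_k(X)>K\sigma\},\qquad\sigma=k^{-1/2}.$$
Adding points to $\mathcal Z$ can only decrease $\Phi_k$, so in part (i) we may assume for this purpose that $\mathcal Z=\{X_1,\ldots,X_n\}$.

By linear programming duality, $\Phi_k(x)$ is the maximum of $P(0)$ over normalised polynomials $P$ satisfying
$$|\mathcal A_zP(\cdot-x)|\le\sigma+\mathcal A_z\|\cdot-x\|^\beta\quad\text{for all }z\in\mathcal Z\cup\{x\}. \tag{A6}$$
Let $P$ be a maximiser. We claim that
$$\text{every open ball centred in }\mathcal Z\cup\{x\}\text{ and contained in }G(x,P,\sigma)\text{ holds fewer than }k\text{ features.} \tag{A7}$$
Otherwise, all $k$ nearest neighbours of its centre would lie in the ball. On the ball, $P(\cdot-x)$ has constant sign and modulus greater than $\sigma+\|\cdot-x\|^\beta$. This contradicts (A6).

Put $X_0=X$. Let $I$ be the set of $i\in\{0,\ldots,n\}$ for which $\Phi_k(X_i)>K\sigma$ when the other $n$ features form the learning set. By exchangeability,
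$$\mathbb P\{\Phi_k(X)>K\sigma\}=\mathbb E|I|/(n+1).$$
By (A7), the family $(X_i)_{i\in I}$ satisfies the hypotheses of Lemma A1. In part (i) we take $s=1$. In part (ii) we take $s=2$, noting that $k\le n^{2/(2+\kappa_2)}\le n^{4/(d+3)}$ implies $n^{-1/(d+3)}\le\sqrt\sigma$.

Hence $\mathbb P(\hat k<k)\le Ck^{1+\kappa_s/2}/n$, with an extra factor $\log n$ in the critical cases. Lemma A2 completes the proof. ∎

### A.3 Proof of Theorem 2

Let $\mathcal W=\{w\in[0,1/k]^n:\sum_iw_i=1\}$. For $w\in\mathcal W$, put $e(w)=\sum_iw_i(X_i-x)$ and $v(w)=\sum_iw_i\|X_i-x\|^2$, and define
$$F(w,z)=\sum_iw_i\|X_i-z\|^2-\|x-z\|^2=v(w)-2\langle e(w),z-x\rangle.$$
For fixed $z$, this is minimised by equal weights on $N_k(z)$. The minimax theorem therefore gives
$$D_k(x)=\max_{\|z-x\|\le1}\min_{w\in\mathcal W}F(w,z)=\min_{w\in\mathcal W}\{v(w)+2\|e(w)\|\}.$$

Any minimiser $w^*$ on the right forms a saddle point with $z^*=z_k(x)$. So $w^*$ equals $1/k$ strictly inside the $k$th neighbour sphere about $z^*$, and vanishes strictly outside it.

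We may choose $w^*$ to be a vertex of the polytope obtained from $\mathcal W$ by fixing $e(w)$ and $v(w)$. At most $d+2$ of its entries then lie strictly between $0$ and $1/k$. Round these entries to $0$ or $1/k$, preserving their sum. This produces a valid neighbour set $N_k(z^*)$ whose equal weights satisfy $v+2\|e\|\le D_k(x)+C/k$.

The selected neighbour set thus has $v+2\|e\|\le C\hat k^{-1/b}$, a bound which is trivial when $\hat k=1$. By (S) and Jensen's inequality, its bias is at most $C(\|e\|+v^{b/2})\le C\hat k^{-1/2}$.

The tail bound uses a net, much as in Dudley's (1974) approximation of convex bodies. Suppose that $D_k(x)>t$, where $0<t\le1$. Fix in advance a $(\sqrt t/2)$-net with at most $Ct^{-d/2}$ points. Choose a net point $z$ within distance $\sqrt t/2$ of $(x+z^*)/2$. Since $\|e(w)\|\le\sqrt{v(w)}$, every $w\in\mathcal W$ satisfies
$$F(w,z)\ge\tfrac12F(w,z^*)+\tfrac12v(w)-\sqrt{t\,v(w)}>\tfrac12\big(\sqrt t-\sqrt{v(w)}\big)^2\ge0.$$
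Taking equal weights on $N_k(z)$ shows that $x$ is strictly closer to $z$ than the $k$th nearest feature is.

For a fixed $z$ and $x=X$, this event has probability at most $k/(n+1)$, by exchangeability. Therefore
$$\mathbb P\{D_k(X)>t\}\le Ckt^{-d/2}/n.$$
Take $t=k^{-1/b}$ and apply Lemma A2 with $\kappa=d/b=\kappa_+$. ∎

### A.4 Proof of Theorem 3

Since $REGRET\le2\sqrt{MSE}$, the $MSE$ bound in (i) follows from the regret bound with $\alpha=0$. We first prove the regret bounds with $\kappa=(d-1)/s$.

*The distributions.* Let $0<\eta\le1/8$, and let $\epsilon\in(0,1/2]$ be a constant to be chosen. Write $x=(x_1,x')$ and define the sheets
$$S_\pm=\{x:x_1=\pm\eta,\ \|x'\|\le1/8\}.$$
Let $\mu$ put mass $\epsilon\eta^\alpha/2$ uniformly on each sheet, and the remainder uniformly on the shell $\{1/2\le\|x\|\le1\}$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $B(0,1/4)$ and vanishes outside $B(0,1/3)$. Put
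$$q_\pm(x)=\tfrac12+\tfrac14\{1-\psi(x)\}\pm\{x_1\psi(x)-\eta/2\}.$$
Both pairs $(\mu,q_\pm)$ belong to $\mathcal P_\alpha$, and $q_\pm=1/2\pm\eta/2$ on $S_+$. On the support of $\mu$, we have $q_\pm\in[1/4,7/8]$ and
$$q_+-q_-=2\eta(\xi-1/2),\qquad \xi=\mathbf 1_{S_+}-\mathbf 1_{S_-}.$$

*Balls meet the two sheets almost equally.* Let $U$ be a closed ball with centre $z$, where $z$ lies in the support if $s=1$. We claim that
$$|\mu(U\cap S_+)-\mu(U\cap S_-)|\le C\epsilon\,\mu(U)+C_\epsilon\eta^{\alpha+\kappa}, \tag{A8}$$
where $C$ does not depend on $\epsilon$.

We may assume that $U$ meets a sheet. If its radius is at least $1$, it contains a unit ball meeting $B(0,1/4)$. If its centre is in the shell, it contains $B(z,1/4)$. In either case it covers a part of the shell with mass at least $c$. Then (A8) holds because the sheets have total mass at most $\epsilon$.

In the remaining cases, $|z_1|\le2$ if $s=2$, and $|z_1|=\eta$ if $s=1$. Let $V(t)$ be the proportion of the disc $\{\|y\|\le1/8\}\subset\mathbb R^{d-1}$ on which $\|y-z'\|^2\le t$. The proportions of the two sheets covered by $U$ are $V(t)$ and $V(t-\tau)$ for some $t$, where
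$$\tau=4\eta|z_1|\le8\eta^{2/s}.$$

Let $y_0$ be the point of the disc nearest to $z'$, and put $t_0=\|y_0-z'\|^2$. On the disc, $\|y-z'\|^2\ge t_0+\|y-y_0\|^2$, so $V(t)\le C(t-t_0)_+^{(d-1)/2}$. If $t-t_0\ge\tau/\epsilon$, contraction towards $y_0$ by the factor $1-\epsilon$ shows, by convexity, that $V(t-\tau)\ge(1-\epsilon)^{d-1}V(t)$. Thus, for every $t$,
$$V(t)-V(t-\tau)\le d\epsilon V(t)+C(\tau/\epsilon)^{(d-1)/2},$$
which proves (A8).

*Passing to the sample.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a class of sets of fixed VC dimension, they imply that, with probability at least $1/2$,
$$\big|\#\{i:X_i\in E\}-n\mu(E)\big|\le\epsilon n\mu(E)+C_\epsilon\log n$$
for all $E$ in the class simultaneously. Apply this to open and closed balls and to their intersections with the sheets, and call the resulting event $\Omega$.

Every neighbour set lies between an open ball and the corresponding closed ball, and spheres have $\mu$-measure zero. On $\Omega$, (A8) therefore gives
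$$|\mathcal A_z\xi|\le C\epsilon+C_\epsilon(n\eta^{\alpha+\kappa}+\log n)/k$$
for all $k$ and all permitted $z$. Choose $\epsilon$ small and then $C_3$ large, both in terms of $\Lambda$. On $\Omega$ we obtain
$$|\mathcal A_z\xi|\le\frac1{4\Lambda}\quad\text{whenever}\quad k\ge k_0=C_3(n\eta^{\alpha+\kappa}+\log n). \tag{A9}$$

*Errors on the upper sheet.* Condition on everything except the labels, with $X\in S_+$ and $\Omega$ occurring. The conditioning variables have the same law under $q_+$ and $q_-$. They determine $k$ and the weights in $\hat\Pi(X)=\sum_iW_i\mathbf 1\{Y_i=1\}$.

Suppose that $k\ge k_0$. By (1) and (A9),
$$\mathbb E_+\hat\Pi(X)-\mathbb E_-\hat\Pi(X)=2\eta\Big(\sum_ja_j\mathcal A_{z_j}\xi-\frac12\Big)<0.$$
Hence either $\mathbb E_+\hat\Pi(X)\le1/2$ or $\mathbb E_-\hat\Pi(X)>1/2$.

Under either law, the centred vote $R$ is non-degenerate and satisfies $\mathbb ER^4\le C(\mathbb ER^2)^2$. By the Cauchy–Schwarz and Hölder inequalities, both $\mathbb P(R>0)$ and $\mathbb P(R<0)$ are at least
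$$\frac{(\mathbb E|R|)^2}{4\,\mathbb ER^2}\ge\frac{(\mathbb ER^2)^2}{4\,\mathbb ER^4}\ge c.$$
So under one of the two laws, the rule disagrees with the Bayes rule with conditional probability at least $c$.

For part (iii), take $\eta=c(\underline k/n)^{1/(\alpha+\kappa)}$ with $c$ small, so that $k_0\le\underline k$ for large $n$. Each disagreement on $S_+$ costs $\eta$, and $\mu(S_+)=\epsilon\eta^\alpha/2$. The two regrets therefore sum to at least $c\eta^{1+\alpha}$, which proves (iii).

For part (i), take $\eta=n^{-1/(2+\alpha+\kappa)}$. We must also treat $k<k_0$. In that case the vote depends on at most $Mk_0$ labels, whose two joint laws have Kullback–Leibler divergence $KL\le CMk_0\eta^2\le C$. The two error probabilities of any test sum to at least $e^{-KL}/2$ (Tsybakov, 2009, Chapter 2). So again the two regrets sum to at least $c\eta^{1+\alpha}$.

*The index $d/\beta$.* This bound holds for all procedures, by the standard argument of Audibert and Tsybakov (2007, Theorem 4.1). Take $\eta=n^{-1/(2+\alpha+d/\beta)}$. Spread mass $\eta^\alpha/2$ equally over $J\asymp\eta^{-d/\beta}$ points $y_j\in B(0,1/8)$ at mutual distances at least $\eta^{1/\beta}$, and put the remaining mass on the shell. For signs $\omega_j$, let
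$$q(x)=\tfrac12+\tfrac14\{1-\psi(x)\}+\eta\sum_j\omega_j\,\psi\big(\eta^{-1/\beta}(x-y_j)\big).$$
These pairs belong to $\mathcal P_\alpha$. Changing one sign changes the law of the sample by a divergence of at most $Cn\eta^{2+\alpha}/J\le C$. Assouad's lemma gives a regret of at least $c\eta^{1+\alpha}$, completing (i).

*Part (ii).* In view of the last paragraph, only the bound $n^{-4/(d+4)}$ remains. Let $\mu$ be uniform on $\mathbb B$. Consider the $d+1$ class probabilities that equal $1/2+x_j/8$, for $j\le d$, or $1/2+\|x\|^2/8$ on $\mathbb B$. They share the same weights $W_i\ge0$. Expanding the square in $\|X_i-X\|^2$ shows that the sum of their conditional mean squared errors is at least
$$c\Big(\sum_iW_i\|X_i-X\|^2\Big)^2+c\sum_iW_i^2.$$

Put $h=n^{-1/(d+4)}$. By Markov's inequality, $B(X,h)$ contains at most $2nh^d$ features with probability at least $1/2$. On that event, if at least half the weight lies outside the ball, the first term is at least $ch^4$. Otherwise the second term is at least $c/(nh^d)$. Both bounds have order $n^{-4/(d+4)}$. ∎

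### A.5 Proof of Theorem 5

The lower bound is a case of Theorem 3(i). For the upper bound, put $u=q-1/2$. Choose $C_4\ge\max\{C_0,1\}$ so large that
$$P_x(h)=C_4^{-1}\operatorname{sign}\{u(x)\}\,\{q_x(x+h)-1/2\}$$
is normalised for every $x$. By (S), we have $|u|>C_4\sigma$ on $G(x,P_x,\sigma)$.

Let $E_\sigma$ be the event that $|u(X)|\ge K_0C_4\sigma$ and the closed $k$-nearest neighbour ball of $X$ meets $\{|u|\le C_4\sigma\}$. Let $I\subset\{0,\ldots,n\}$ consist of the indices for which this event holds when $X_i$ is the test point and the other features form the learning set.

Consider an open ball centred at $X_j$, with $j\in I$, that lies in some $G(X_i,P_{X_i},\sigma)$. It avoids $\{|u|\le C_4\sigma\}$, so its radius is at most the $k$th neighbour distance of $X_j$. It therefore contains at most $k$ of the $n+1$ points. Lemma A1 with $s=1$, and exchangeability, give
$$\mathbb P(E_\sigma)\le Ck\sigma^{1-d}/n.$$

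Suppose that $K_0C_4\sigma\le|u(X)|<2K_0C_4\sigma$ and that $E_\sigma$ fails. Throughout the neighbour ball, $u$ then has the sign of $u(X)$ and modulus greater than $\sigma$. By Hoeffding's inequality, the vote disagrees with the Bayes rule with conditional probability at most $e^{-2k\sigma^2}$.

Sum over $\sigma=2^jk^{-1/2}\le1$, $j\ge0$, and use (N) and $d\ge3$. This gives
$$REGRET(\hat p_k)\le Ck^{-(1+\alpha)/2}+C\sum_\sigma\sigma\big(\sigma^\alpha e^{-2k\sigma^2}+k\sigma^{1-d}/n\big)\le Ck^{-(1+\alpha)/2}+Ck^{d/2}/n.$$
The stated choice of $k$ gives the result. ∎

### A.6 Proof of Theorem 6

Let $k$ be the largest power of two not exceeding $c'n^{2\beta/(2\beta+d)}$, where $c'>0$ is a small constant. Put $\sigma=k^{-1/2}$ and $t=\sigma^{1/\beta}$.

Suppose that $\Phi_k(x)>K\sigma$ for some $x\in\mathcal R$, and let $P$ be the dual maximiser from Appendix A.2. Step 1 of Lemma A1 applies to $P$, whose scale $L_i$ is at least $t$. The number of crossing radii is bounded. Hence (A2) shows that $G(x,P,\sigma)$ contains a ball $B(y,2c_3t)$ with $\|y-x\|\le t$, where $c_3\in(0,1)$ depends only on $(d,\beta)$.

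The ratio $nt^d/k$ can be made as large as we wish by decreasing $c'$. Chernoff's inequality and a union bound over a grid then show that, outside an event of probability at most $Ct^{-d}e^{-ck}$, every ball of radius $c_3t$ centred within distance $2t$ of $\mathcal R$ contains at least $k$ features.

Outside that exceptional event, some $z\in\mathcal Z$ lies within distance $c_3t$ of $y$. In case (i) of Theorem 1 we may take a feature, and in case (ii) we use $n^{-1/(d+3)}=o(t)$. The ball $B(z,c_3t)$ then contradicts (A7).

Thus $\hat k\ge k$ throughout $\mathcal R$, except with probability smaller than any power of $1/n$. The bound (A5), with $\bar k=k$, completes the proof. ∎
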